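# On the Generic Norm Convergence of Alternating Projections in Separable Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating projections onto two closed convex sets may converge weakly without converging in norm. We show that, whatever the shape of the sets, this happens only in exceptional relative positions. If $A$, $B$ are closed convex nonempty subsets of a separable Hilbert space, then for a residual set of orthogonal operators $U$ (in the operator norm) the pair $(A,UB)$ is boundedly regular whenever its distance is attained. Hence the iterates either converge in norm or tend to infinity. The same dichotomy holds generically for cyclic projections onto finitely many sets, and if the rotated sets intersect, then projections taken in any order converge in norm. For cones, linear regularity holds on an open dense set of rotations. For closed convex subsets of the unit ball of any Hilbert space, suitable rigid motions of size $\sigma$ give linear convergence with rate $1-c\sigma^2$, where $c$ depends only on the number of sets. Translations alone cannot always restore norm convergence.

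**Mathematics Subject Classifications (2020):** Primary 47H09, 47J25; secondary 46C05, 54E52, 90C25.

**Key words:** Alternating projections, cyclic projections, norm convergence, linear convergence, bounded regularity, Baire category, general position, convex cones.

## 1. Introduction and Notation

Let $C_1,\dots,C_N$ be closed convex nonempty subsets of a real Hilbert space $X$, with projections $P_1,\dots,P_N$. The *cyclic projection algorithm* iterates the mapping

$$T:=P_N\cdots P_1.$$

For $N=2$ this is von Neumann's alternating projection algorithm. The fixed points of $T$ are the last entries of the *cycles*, that is, of the tuples $\mathbf x=(x_1,\dots,x_N)$ with $x_i=P_ix_{i-1}$, where $x_0:=x_N$. If the sets intersect, then the cycles are constant and $\operatorname{Fix}T=\bigcap_iC_i$. For two sets, the cycles are the pairs at which the distance is attained.

Call a sequence $(y_n)$ *approximating* if it is bounded and $\max_i d(y_n,C_i)\to0$. A family with a common point is *boundedly regular* if $d(y_n,\bigcap_iC_i)\to 0$ for every approximating sequence. Bauschke and Borwein [3] introduced this notion for two sets $A$, $B$, which they allowed to be disjoint. In that case one asks that the distance be attained, at $(a,a+v)$ say, and applies the definition to $(A,B-v)$.

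We shall use the following known results.

FACTS 1.1.

(i) If there is a cycle, as is the case for bounded sets, then $(T^nu)$ converges weakly to a fixed point for every $u\in X$. Otherwise $\|T^nu\|\to\infty$. See [1, 5, 8, 13].

(ii) If $d(T^nu,\operatorname{Fix}T)\to0$, then $(T^nu)$ converges in norm, and its $n$th term is within $2d(T^nu,\operatorname{Fix}T)$ of the limit [3, Theorem 3.3].

(iii) If $A$, $B$ are closed and convex and $0\in\operatorname{int}(A-B)$, then on each bounded set $d(\cdot,A\cap B)$ is at most a constant times $\max\{d(\cdot,A),d(\cdot,B)\}$ [3, Corollary 4.5].

(iv) If the sets intersect and every subfamily is boundedly regular, then every sequence $u_{n+1}=P_{i_n}u_n$ in which each index occurs infinitely often converges in norm [2].

(v) If $S$ is a nonexpansive self-map of a Hilbert space, $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$, then $Sy=y$ [12].

When [3] was written, it was not known whether the convergence in (i) can fail to be in norm. Hundal [16] showed that it can, for a cone and a hyperplane; further examples are in [6, 7, 19]. If the order of the projections is arbitrary, then norm convergence fails even for subspaces [17, 20]. Positive results rest on hypotheses such as compactness, interiority or regularity [3, 4, 5, 13]. This leaves a basic question open: how much do such hypotheses exclude? Can two sets be so badly shaped that the convergence remains merely weak in all nearby positions?

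In a separable space they cannot. After a generic rotation, either the interiority condition of [3, Section 4] holds, or a joint form of the compactness condition of [3, Theorem 3.9] does. The reason is that the failures of the two conditions can be played against each other. Many almost common points can be rotated so as to fill the directions missing from $A-B$. Many almost separating functionals can be rotated so as to pull the sets apart, except near a line.

Section 2 collects the elementary properties of the two conditions, and Section 3 constructs the two rotations. Our main results, Theorem 4.3 and Corollary 4.4, appear in Section 4, where disjoint sets are also treated. In Section 5 we show that, for cones, linear regularity holds on an open dense set. Section 6 gives a dimension-free linear rate for bounded sets after a suitable small rigid motion. The examples in Section 7 mark the limits of the theory. All these results concern the moved sets; we do not propose a method for solving the original problem.

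We write $B_X$ for the closed unit ball. A *rotation* is any surjective linear isometry of $X$. The rotations form a complete metric space $\mathcal O$ in the operator norm, and so does

$$\mathcal O_N:=\{\mathbf U=(U_1,\dots,U_N)\in\mathcal O^N: U_1=\mathrm{Id}\}.$$

A set is *residual* if it contains a dense $G_\delta$. Suppose the vectors $e_j,w_j$ $(j\in J)$ together form an orthonormal system and $0<t\le1$. We often use the rotation given by

$$Ue_j=(\cos t)\,e_j+(\sin t)\,w_j,\qquad Uw_j=(\cos t)\,w_j-(\sin t)\,e_j \tag{1.1}$$

and by the identity on the orthogonal complement of the system. It satisfies $\|U-\mathrm{Id}\|\le t$.

A *family* always consists of closed convex nonempty sets. We identify it with the product $\mathbf C=C_1\times\dots\times C_N$ in the Hilbert space $\mathbf X:=X^N$, whose diagonal is denoted by $\mathbf D$. Put

$$M\mathbf x:=(x_1-x_N,\ x_2-x_1,\ \dots,\ x_N-x_{N-1}).$$

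The entries of $M\mathbf x$ sum to zero, and $\langle M\mathbf x,\mathbf x\rangle=\frac12\|M\mathbf x\|^2$. A point $\mathbf x\in\mathbf C$ is a cycle if and only if $\mathbf v:=M\mathbf x$ satisfies

$$\langle v_i,C_i-x_i\rangle\ge0\qquad(i=1,\dots,N). \tag{1.2}$$

Given a cycle $\mathbf x$ and $u_0\in X$, let $u_i:=P_iu_{i-1}$ and $h_i:=u_i-x_i$, including $h_0=u_0-x_N$. Since $h_{i-1}-h_i=(u_{i-1}-u_i)+v_i$ and $\langle u_{i-1}-u_i,h_i\rangle\ge0$, expanding $\|h_{i-1}\|^2$ and summing gives

$$\|h_0\|^2-\|h_N\|^2\ \ge\ \sum_{i=1}^N\|h_{i-1}-h_i\|^2+2\sum_{i=1}^N\langle v_i,h_i\rangle. \tag{1.3}$$

All terms on the right are nonnegative.

## 2. Transversality and Joint Compactness

DEFINITION 2.1. A family $\mathbf C$ is *transversal* if $0\in\operatorname{int}(\mathbf D-\mathbf C)$. It is *jointly compact* if every approximating sequence has a norm convergent subsequence.

We have $\mathbf z\in\mathbf D-\mathbf C$ exactly when the sets $C_i+z_i$ intersect. So a single set is always transversal, and a pair $(A,B)$ is transversal exactly when $0\in\operatorname{int}(A-B)$. Weak cluster points of approximating sequences are common points, so a family with empty intersection is jointly compact vacuously.

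For a bounded set $S$, let $\alpha(S)$ be the infimum of all $\epsilon>0$ such that finitely many balls of radius $\epsilon$ cover $S$. Define

$$\chi_k(\mathbf C):=\inf_{\delta>0}\ \alpha\big(\{x\in kB_X:\ \max_i d(x,C_i)\le\delta\}\big).$$

Then $\mathbf C$ is jointly compact if and only if $\chi_k(\mathbf C)=0$ for every $k\in\mathbb N$. Indeed, if all $\chi_k$ vanish, then approximating sequences are totally bounded. If $\chi_k>\epsilon>0$, then we can select an $\epsilon$-separated approximating sequence inductively.

LEMMA 2.2.

(i) *If $\mathbf D-\mathbf C$ is absorbing, then the truncated family $\mathbf C^k:=(C_i\cap kB_X)_i$ is transversal for all large $k$, and hence so is $\mathbf C$.*

(ii) *The set of $\mathbf U$ for which $\mathbf U\mathbf C$ is transversal is open.*

(iii) *The function $\mathbf U\mapsto\chi_k(\mathbf U\mathbf C)$ is upper semicontinuous. Hence the set of $\mathbf U$ for which $\mathbf U\mathbf C$ is jointly compact is a $G_\delta$.*

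(iv) *A family with a common point is boundedly regular if it is transversal or jointly compact.*

*Proof.* (i) The convex sets $\mathbf K_k:=\mathbf D-\mathbf C^k$ increase to $\mathbf D-\mathbf C$. They are closed because $\mathbf C^k$ is weakly compact. By Baire's theorem, one of them has an interior point $\mathbf p$. For some $\lambda>0$ and all large $k$ we also have $-\lambda\mathbf p\in\mathbf K_k$, and then $0\in\operatorname{int}\mathbf K_k$.

(ii) It suffices to argue at $\mathbf U=\mathrm{Id}$. By (i), the support function of some $\mathbf K_k$ has a positive lower bound on the unit sphere. Replacing $\mathbf C^k$ by $\mathbf U\mathbf C^k$ lowers it by at most $k\sqrt N\|\mathbf U-\mathrm{Id}\|$. So the closed convex set $\mathbf D-\mathbf U\mathbf C^k$ contains a ball about $0$ when $\mathbf U$ is near $\mathrm{Id}$.

(iii) This follows from $|d(x,UC)-d(x,U'C)|\le\|U-U'\|\,\|x\|$.

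(iv) In the transversal case, apply Fact 1.1(iii) to $(\mathbf D,\mathbf C)$ at points of $\mathbf D$. In the jointly compact case, every subsequence of an approximating sequence has a further subsequence converging to a common point. □

The next lemma lets us add the sets one at a time.

LEMMA 2.3. *If $(C_1,\dots,C_{N-1})$ is jointly compact, then so is $\mathbf C$. If $(C_1,\dots,C_{N-1})$ is transversal with intersection $A$, and the pair $(A,C_N)$ is transversal (resp. jointly compact), then so is $\mathbf C$.*

*Proof.* The statements on joint compactness follow from the definition and Lemma 2.2(iv). For transversality, fix $\mathbf z=(\mathbf z',z_N)\in\mathbf X$. Since the first $N-1$ sets are transversal, $(\lambda\mathbf z',w)\in\mathbf D-\mathbf C$ for some $\lambda>0$ and $w\in X$. Since $(A,C_N)$ is transversal, $(0,\mu(\lambda z_N-w))\in\mathbf D-\mathbf C$ for some $\mu>0$. By convexity, $\lambda\mu(1+\mu)^{-1}\mathbf z\in\mathbf D-\mathbf C$. Now use Lemma 2.2(i). □

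LEMMA 2.4. *If $\mathbf C$ is not jointly compact, then there are $c\in\bigcap_iC_i$ and $r>0$ with the following property. For every finite-dimensional subspace $F$ and every $\delta>0$, some unit vector $u\perp F$ satisfies $\max_i d(c+ru,C_i)\le\delta$.*

*Proof.* There is an approximating sequence with $y_n\rightharpoonup c$ and $\|y_n-c\|\to r>0$. Since $P_F(y_n-c)\to0$, we may take for $u$ the normalization of $P_{F^\perp}(y_n-c)$ with $n$ large. □

## 3. Two Small Rotations

In the next two lemmas, $A$ and $B$ are bounded closed convex sets with a common point, and

$$s(f):=\sup\langle f,A-B\rangle\ge0 .$$

Call the pair *thick* if there are a finite-dimensional subspace $F$ and $\eta>0$ such that

$$s(f)\ge\eta\|f\|\qquad\text{for all }f\perp F. \tag{3.1}$$

Otherwise call it *thin*.

LEMMA 3.1. *Suppose $X$ is separable and $(A,B)$ is thin. For every $t\in(0,1]$ and $\epsilon>0$ there is a rotation $U$ with $\|U-\mathrm{Id}\|\le t$ and $\chi_k(A,UB)<\epsilon$ for all $k$.*

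*Proof.* Fix $c\in A\cap B$ and $\delta>0$ with $23\delta<\epsilon\sin t$. By thinness we can choose inductively an orthonormal sequence $(f_n)$, orthogonal to $c$, with $\sum_n s(f_n)^2\le\delta^2$. Let $Y$ be its closed span, regarded as a Hilbert lattice under the coordinatewise order. For $a\in A$ and $b\in B$,

$$\langle f_n,a\rangle=\langle f_n,a-c\rangle\le s(f_n),\qquad -\langle f_n,b\rangle=\langle f_n,c-b\rangle\le s(f_n).$$

In terms of positive and negative parts, this gives

$$\|(P_Ya)^+\|\le\delta,\qquad\|(P_Yb)^-\|\le\delta. \tag{3.2}$$

By separability, $Z:=(Y+\mathbb Rc)^\perp$ has an orthonormal basis $(e_j)_{j\in J}$ with $J\subseteq\mathbb N$. Put

$$w_j:=(f_{2j-1}-f_{2j})/\sqrt2$$

and define $U$ by (1.1). Note that $Uc=c$.

Suppose $x$ is within $\delta$ of both $A$ and $UB$. Choose $b\in B$ with $\|Ub-x\|\le\delta$, and set $y:=P_Yb$ and $y':=P_YUb$. Since $d(Ub,A)\le2\delta$, (3.2) yields

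$$\|y^-\|\le\delta,\qquad\|(y')^+\|\le3\delta .$$

Hence $q:=y'-y$ satisfies $\|q^+\|\le4\delta$. On the other hand, by (1.1),

$$q=\sum_{j\in J}\big((\sin t)\langle b,e_j\rangle-(1-\cos t)\langle y,w_j\rangle\big)w_j. \tag{3.3}$$

So the coordinates of $q$ occur in pairs of opposite sign and equal modulus, and $\|q^-\|=\|q^+\|$. It follows that $\|q\|\le6\delta$ and $\|y^+\|\le\|(y')^+\|+\|q^-\|\le7\delta$, whence $\|y\|\le8\delta$. Using (3.3) again,

$$(\sin t)\|P_Zb\|\le\|q\|+\|y\|\le14\delta .$$

As $U$ fixes $c$, we conclude that

$$d(x,\mathbb Rc)\le\delta+d(b,\mathbb Rc)\le\delta+\|y\|+\|P_Zb\|\le 23\delta/\sin t .$$

Bounded subsets of $\mathbb Rc$ are totally bounded. Therefore $\chi_k(A,UB)\le23\delta/\sin t<\epsilon$. □

LEMMA 3.2. *Suppose $(A,B)$ is thick and not jointly compact. Then there are rotations $U$ arbitrarily close to $\mathrm{Id}$ for which $(A,UB)$ is transversal.*

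*Proof.* Let $A\cup B\subseteq RB_X$, and take $c,r$ from Lemma 2.4. Enlarge the subspace $F$ in (3.1) so that it contains $c$, and let $e_1,\dots,e_m$ be an orthonormal basis of $F$.

Fix $t\in(0,1]$. By Lemma 2.4 there are orthonormal vectors $u_1,\dots,u_{2m}\perp F$ such that each point $p_l:=c+ru_l$ is within $t^2$ of both $A$ and $B$. Put $w_j:=(u_{2j-1}-u_{2j})/\sqrt2$ and define $U$ by (1.1).

*Claim:* If $t$ is small, then $\sup\langle f,A-UB\rangle>t^2$ for every unit vector $f$.

Suppose a unit vector $f$ violates this. In what follows, the constants in $O(\cdot)$ depend only on $R$, $r$ and $m$. First,

$$s(f)\le t^2+Rt=O(t).$$

The vectors $ru_l=p_l-c$ and $-ru_l=c-p_l$ are within $t^2$ of $A-B$. Hence $\langle f,u_l\rangle=O(t)$, and so $\langle f,w_j\rangle=O(t)$. Because

$$c-Uc=(1-\cos t)c-(\sin t)\sum_j\langle c,e_j\rangle w_j ,$$

we get $\langle f,c-Uc\rangle=O(t^2)$.

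Next, $p_l-Up_l$ is within $2t^2$ of $A-UB$, so $\langle f,p_l-Up_l\rangle\le3t^2$. For $l=2j-1$ and $l=2j$, respectively,

$$p_l-Up_l=c-Uc\pm\frac r{\sqrt2}\big((1-\cos t)w_j+(\sin t)e_j\big).$$

Using both signs, we obtain $(\sin t)|\langle f,e_j\rangle|=O(t^2)$. Thus $\|P_Ff\|=O(t)$. By (3.1),

$$\eta\|f-P_Ff\|\le s(f-P_Ff)\le s(f)+2R\|P_Ff\|=O(t).$$

For small $t$, these two estimates contradict $\|f\|=1$. This proves the claim.

The set $A-UB$ is convex and weakly compact, so by the claim it contains $t^2B_X$. □

We now drop the boundedness assumption.

THEOREM 3.3. *Suppose $X$ is separable and $\mathbf C$ is any family. The set of $\mathbf U\in\mathcal O_N$ for which every subfamily of $\mathbf U\mathbf C$ is transversal or jointly compact is a dense $G_\delta$.*

*Proof.* We begin with two sets $A$, $B$. For $k\in\mathbb N$ and $\epsilon>0$, the set

$$\mathcal G_{k,\epsilon}:=\{U\in\mathcal O:(A,UB)\text{ is transversal or }\chi_k(A,UB)<\epsilon\}$$

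is open by Lemma 2.2. Since $B$ can be replaced by any rotated copy, density follows once we show that $\mathrm{Id}$ lies in the closure of $\mathcal G_{k,\epsilon}$.

We may assume $\chi_k(A,B)\ge\epsilon$. Let $A'$, $B'$ be the intersections of $A$, $B$ with $(k+1)B_X$. Then

$$\chi_k(A',UB')=\chi_k(A,UB)\qquad\text{for every }U .$$

In particular, $(A',B')$ is not jointly compact, and so it has a common point. If it is thin, apply Lemma 3.1. If it is thick, apply Lemma 3.2 and use $A'-UB'\subseteq A-UB$. Thus $\mathcal G_{k,\epsilon}$ is dense. Intersecting over all $k$ and all rational $\epsilon$ settles the case of two sets.

For a general subfamily, the condition defines a $G_\delta$ by Lemma 2.2. To see that it is dense, leave the first member of the subfamily in place and treat the others in turn. If the members already treated are jointly compact, we are done. If they are transversal with intersection $A$, rotate the next member slightly so that it forms a transversal or jointly compact pair with $A$, and apply Lemma 2.3. Finally, intersect over the finitely many subfamilies. □

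REMARK 3.4. The lattice in Lemma 3.1 was suggested by [3, Example 6.4]: the cone $\ell_2^+$ has empty interior, yet its differences fill the space. We control the functionals $f_n$ from one side only, but their differences $w_j$ suffice to detect all of $Z$.

## 4. Generic Regularity and Norm Convergence

Theorem 3.3 says nothing about a family with empty intersection. For such a family, the relevant object is the translated family $\mathbf C-\mathbf x=(C_i-x_i)_i$, where $\mathbf x$ is a cycle. We note that

$$y\in\bigcap_i(C_i-x_i)\quad\Longrightarrow\quad(x_1+y,\dots,x_N+y)\text{ is a cycle}. \tag{4.1}$$

Indeed, the numbers $\langle v_i,y\rangle$ are nonnegative by (1.2) and sum to zero. So they vanish, and (1.2) holds for the shifted tuple.

The following lemma is in the spirit of [3, Theorem 3.7] and [5].

LEMMA 4.1. *If $\mathbf x$ is a cycle and $\mathbf C-\mathbf x$ is boundedly regular, then $(T^nu)$ converges in norm for every $u\in X$.*

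*Proof.* Apply (1.3) with $u_0=T^nu$. The left side tends to $0$, because $\|T^nu-x_N\|$ decreases. Since $h_i\in C_i-x_i$, the sequence $(T^nu-x_N)$ is approximating for $\mathbf C-\mathbf x$. Bounded regularity and (4.1) give $d(T^nu,\operatorname{Fix}T)\to0$, and Fact 1.1(ii) applies. □

LEMMA 4.2. *Suppose $\mathbf C$ has a nonconstant cycle for which the translated family is not jointly compact. Then there are a cycle $\mathbf x$, a number $r>0$, and elements $\mathbf U\in\mathcal O_N$ arbitrarily close to $\mathrm{Id}$ such that $\mathbf U\mathbf C$ has no cycle within distance $r/2$ of $\mathbf x$.*

*Proof.* Apply Lemma 2.4 to the translated family and shift the cycle by $c$, using (4.1). We obtain $r>0$ and a cycle $\mathbf x$ with $\mathbf v:=M\mathbf x\ne0$ such that, for each $t\in(0,1]$, some unit vector $w\perp x_1,\dots,x_N$ satisfies

$$d(x_i+rw,C_i)\le t^2\qquad(i=1,\dots,N). \tag{4.2}$$

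As $\sum_iv_i=0$, there is $k\ge2$ with $\gamma:=\|v_k\|>0$. Define $U$ by (1.1) for the single pair $e_1=v_k/\gamma$, $w_1=w$. Let $\mathbf U$ have $k$th entry $U$ and all other entries $\mathrm{Id}$. Then

$$U^{\pm1}v_k-v_k=\pm\gamma(\sin t)w+O(t^2). \tag{4.3}$$

Here and below the constants depend only on $\mathbf x$, $r$ and $N$.

Suppose $\mathbf x'=\mathbf x+\mathbf h$ is a cycle of $\mathbf U\mathbf C$ with $\|\mathbf h\|\le r/2$, and put $\mathbf v':=M\mathbf x'=\mathbf v+M\mathbf h$. We have $\mathbf U^{-1}\mathbf x'\in\mathbf C$ and $\langle w,x_k'\rangle=\langle w,h_k\rangle\le r/2$. So (1.2) and (4.3) give

$$0\le\langle\mathbf v,\mathbf U^{-1}\mathbf x'-\mathbf x\rangle=\langle\mathbf v,\mathbf h\rangle+\langle Uv_k-v_k,x_k'\rangle\le\langle\mathbf v,\mathbf h\rangle+\tfrac12\gamma r\sin t+O(t^2).$$

Now apply (1.2) to the cycle $\mathbf x'$, testing with the points provided by (4.2). Since $\sum_iv_i'=0$, we get

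$$\begin{aligned}
0&\le-\langle\mathbf v',\mathbf h\rangle+\langle v_k',(U-\mathrm{Id})(x_k+rw)\rangle+O(t^2)\\
&\le-\langle\mathbf v',\mathbf h\rangle-\gamma r\sin t+O(t)\|M\mathbf h\|+O(t^2).
\end{aligned}$$

Add the two inequalities and use $\langle\mathbf v'-\mathbf v,\mathbf h\rangle=\frac12\|M\mathbf h\|^2$. The result is

$$\tfrac12\gamma r\sin t\le O(t)\|M\mathbf h\|-\tfrac12\|M\mathbf h\|^2+O(t^2)\le O(t^2),$$

which is impossible for small $t$. □

THEOREM 4.3. *Suppose $X$ is separable and $C_1,\dots,C_N$ are closed convex nonempty subsets. There is a residual set of $\mathbf U\in\mathcal O_N$ for which the sets $U_iC_i$ have the following properties.*

(i) *For each of their cycles $\mathbf x$, the family $\mathbf U\mathbf C-\mathbf x$ is transversal or jointly compact, and hence boundedly regular.*

(ii) *Their cyclic projection operator $T$ satisfies a dichotomy: either $(T^nu)$ converges in norm for every $u$, or $\|T^nu\|\to\infty$ for every $u$. The first case occurs exactly when there is a cycle.*

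(iii) *If they have a common point, then every sequence of successive projections onto them, in any order and from any starting point, converges in norm.*

*Proof.* For a closed ball $\mathbf W\subseteq\mathbf X$, let $\mathcal F(\mathbf W)$ be the set of $\mathbf U\in\mathcal O_N$ such that $\mathbf U\mathbf C$ has a cycle in $\mathbf W$.

*Claim:* $\mathcal F(\mathbf W)$ is closed.

The cycles of $\mathbf U\mathbf C$ are the fixed points of the nonexpansive mapping

$$S_{\mathbf U}\mathbf x:=(U_iP_{C_i}U_i^{-1}x_{i-1})_{i=1}^N .$$

If $\mathbf U_n\to\mathbf U$, then $S_{\mathbf U_n}\to S_{\mathbf U}$ uniformly on $\mathbf W$. If $\mathbf x^n\in\mathbf W$ is fixed by $S_{\mathbf U_n}$, then by Fact 1.1(v) every weak cluster point of $(\mathbf x^n)$ is a fixed point of $S_{\mathbf U}$ in $\mathbf W$. The claim follows.

Let $\mathbf W$ run through the balls with positive rational radius and center in a fixed countable dense set. The boundaries of the sets $\mathcal F(\mathbf W)$ are nowhere dense. Remove them from the dense $G_\delta$ of Theorem 3.3, and let $\mathbf U$ belong to the residual set that remains.

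For a constant cycle, (i) follows from Theorem 3.3 and Lemma 2.2(iv). Suppose the translated family of some nonconstant cycle is not jointly compact. Apply Lemma 4.2 to $\mathbf U\mathbf C$ to obtain $\mathbf x$ and $r$. One of our balls $\mathbf W$ contains $\mathbf x$ and has radius less than $r/4$. Then $\mathbf U$ belongs to $\mathcal F(\mathbf W)$ but not to its interior, contrary to the choice of $\mathbf U$. This proves (i).

Statement (ii) follows from (i), Lemma 4.1 and Fact 1.1(i). In (iii), every subfamily is boundedly regular by Theorem 3.3 and Lemma 2.2(iv). Discard finitely many steps and apply Fact 1.1(iv) to the sets that are used infinitely often. □

COROLLARY 4.4. *Suppose $A$, $B$ are closed convex nonempty subsets of a separable Hilbert space. For a residual set of rotations $U$, exactly one of the following holds:*

(i) *$(A,UB)$ is boundedly regular, and the von Neumann sequences converge in norm for every starting point.*

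(ii) *The distance between $A$ and $UB$ is not attained, and the von Neumann sequences tend to infinity.*

*If $0\in A\cap B$, or if $A$ or $B$ is bounded, then* (i) *holds for a residual set of rotations.*

REMARKS 4.5.

- If the sets intersect, we may place the origin at a common point. Every rotated problem is then consistent, and Theorem 4.3(iii) applies. In particular, all examples of intersecting sets with merely weak convergence in a separable space are destroyed by arbitrarily small rotations.
- Genericity is known for nearest point problems between sets varying in the Hausdorff metric [10], and for iterates of nonexpansive mappings [22]. There the sets or mappings may be deformed. Here each set is replaced by a congruent copy.
- The closest result with fixed shapes that we know of is [11, Theorem 7.1], which gives transversality for almost all translates of semi-algebraic sets in Euclidean space. De Bernardi and Miglierina [9] study the complementary question of how the algorithm reacts when a pair that is already regular is perturbed.
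- The use of countably many balls in the proof of Theorem 4.3 adapts an idea of Preiss and Zajíček [21] from the theory of Fréchet differentiability.

## 5. Cones

In this section all sets are closed convex cones, and $A^\ominus$, $A^\oplus$ denote the negative and positive dual cones of $A$.

DEFINITION 5.1. A family of cones is *separated* if $\inf_{\|x\|=1}\max_i d(x,C_i)>0$.

Equivalently, the family is jointly compact and its intersection is $\{0\}$. This condition is clearly open under rotations.

Call $(A^\ominus,B^\oplus)$ the *dual* of the pair $(A,B)$. Duality commutes with rotations, and the dual of the dual is $(A,B)$. Moreau's decomposition gives

$$\sup\langle f,(A\cap B_X)-(B\cap B_X)\rangle=d(f,A^\ominus)+d(f,B^\oplus).$$

With Lemma 2.2(i) and homogeneity, this shows that

$$\text{a pair of cones is transversal if and only if its dual is separated.} \tag{5.1}$$

LEMMA 5.2. *Suppose $X$ is separable and both $(A,B)$ and its dual are jointly compact. Then there are rotations $U$ arbitrarily close to $\mathrm{Id}$ for which $(A,UB)$ is separated or transversal.*

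*Proof.* The cones $G:=A\cap B$ and $G':=A^\ominus\cap B^\oplus$ are orthogonal to each other. They are boundedly compact, so their lineality spaces $L$ and $L'$ are finite-dimensional. By (5.1) we are free to exchange the pair with its dual. We may therefore assume that $\dim L\le\dim L'$ and, in case of equality, that $G=L$ or $G'\ne L'$.

*Claim:* There is a bounded linear operator $S$ with range in $\operatorname{span}G'$ that maps $G\setminus\{0\}$ into $G'\setminus\{0\}$.

Let $J:L\to L'$ be linear and injective. If $G=L$, take $S:=JP_L$. Otherwise there is a vector $g\in G'\setminus J(L)$. Put $\ell:=\sum_n2^{-n}\ell_n$, where $(\ell_n)$ is dense in $G^\oplus\cap B_X$. On $G$, the functional $\langle\ell,\cdot\rangle$ is nonnegative and vanishes exactly on $L$. Hence $Sx:=JP_Lx+\langle\ell,x\rangle g$ proves the claim.

Let $\Omega:=S-S^*$ and $U_t:=\exp(t\Omega)\in\mathcal O$. Since $G\perp G'$, we have $\Omega=S$ on $G$. We show that $(A,U_tB)$ is separated for all small $t>0$. If not, there are $t_n\downarrow0$ and unit vectors $x_n$ with

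$$d(x_n,A)\le t_n^2,\qquad d(U_{t_n}^{-1}x_n,B)\le t_n^2 .$$

By joint compactness we may assume $x_n\to x$, a unit vector in $G$. Since $Sx\in A^\ominus\cap B^\oplus$,

$$\langle Sx,\ x_n-U_{t_n}^{-1}x_n\rangle\le2\|Sx\|t_n^2 .$$

Dividing by $t_n$ and passing to the limit gives $\|Sx\|^2=\langle Sx,\Omega x\rangle\le0$. This contradicts the claim. □

THEOREM 5.3. *Suppose $X$ is separable and $C_1,\dots,C_N$ are closed convex cones. For $\mathbf U$ in an open dense subset of $\mathcal O_N$, the family $\mathbf U\mathbf C$ is transversal or separated. For each such $\mathbf U$ there is $\kappa>0$ with*

$$d\Big(x,\bigcap_iU_iC_i\Big)\le\kappa\max_i d(x,U_iC_i)\qquad(x\in X), \tag{5.2}$$

*and the cyclic projection algorithm converges linearly with a rate independent of the starting point.*

*Proof.* Both conditions are open. For density with two cones, apply Theorem 3.3 to the pair and to its dual. After an arbitrarily small rotation, each of the two is transversal or jointly compact. If one is transversal, we are done by (5.1); otherwise Lemma 5.2 applies. Density for $N$ cones follows by adding one cone at a time with Lemma 2.3, as in Theorem 3.3.

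For a separated family, (5.2) is immediate. For a transversal family, it follows from Fact 1.1(iii) for $(\mathbf D,\mathbf U\mathbf C)$ and homogeneity. Finally, let $C:=\bigcap_iU_iC_i$ and apply (1.3) to the constant cycle at $P_Cu$:

$$d^2(u,C)-d^2(Tu,C)\ge\frac1N\max_i d^2(u,U_iC_i)\ge\frac{d^2(u,C)}{N\kappa^2}.$$

Fact 1.1(ii) completes the proof. □

REMARK 5.4. Two special cases of this alternative are classical. For two subspaces, it corresponds to the density of the one-sided invertible operators (see [15]). In finite dimensions, it follows from the fact that randomly rotated cones almost never touch (see [23]). Theorem 5.3 also covers pairs such as Hundal's, and the irregular moment problem in [3, Example 5.5].

## 6. A Dimension-Free Rate

Rotations about a fixed center need not give linear convergence for general sets: consider the unit disc and a tangent line [3, Example 3.16]. If translations are allowed as well, there is a quantitative result for bounded sets, and separability is not needed.

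We use Stegall's variational principle [24]. It states that a lower semicontinuous function that is bounded below on a bounded closed convex nonempty subset of a Hilbert space attains its minimum after adding a suitable continuous linear functional of arbitrarily small norm.

THEOREM 6.1. *For each $N\ge2$ there is $c_N>0$ with the following property. Suppose $X$ is any Hilbert space, $C_1,\dots,C_N$ are closed convex nonempty subsets of $B_X$, and $0<\sigma\le1$. Then there are rotations $U_i$ and vectors $z_i$ with $\|U_i-\mathrm{Id}\|\le\sigma$ and $\|z_i\|\le\sigma$ such that the cyclic projection operator $T$ of the sets $U_iC_i+z_i$ satisfies*

$$d(Tu,\operatorname{Fix}T)\le(1-c_N\sigma^2)\,d(u,\operatorname{Fix}T)\qquad(u\in X).$$

*At most one $U_i$ differs from $\mathrm{Id}$, and it rotates a single plane.*

*Proof.* In (1.3), put $\mathbf h=(h_1,\dots,h_N)$. Since $\|M\mathbf h\|^2\le N\sum_{i=2}^N\|h_{i-1}-h_i\|^2$, we have

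$$\|h_0\|^2-\|h_N\|^2\ge N^{-1}\big(\langle\mathbf v,\mathbf h\rangle+\|M\mathbf h\|^2\big). \tag{6.1}$$

Taking partial sums shows that

$$\sum_iw_i=0\quad\Longrightarrow\quad \mathbf w=M\mathbf z\ \text{ for some }\mathbf z\text{ with }\|\mathbf z\|\le N\|\mathbf w\|. \tag{6.2}$$

Let $\mathbf K$ be the closed convex set $\mathbf D-\mathbf C$.

*Case 1:* $\mathbf K\supseteq(\sigma/4)B_{\mathbf X}$.

We leave the sets in place and argue as in [3, Lemma 4.2]. Let $\mathbf u\in\mathbf C\setminus\mathbf D$ and $\lambda:=\sigma/(4N\|M\mathbf u\|)$. By (6.2) and the case assumption, some $\mathbf u'\in\mathbf C$ satisfies $M\mathbf u'=-\lambda M\mathbf u$. Then $(\lambda\mathbf u+\mathbf u')/(1+\lambda)$ lies in $\mathbf C\cap\mathbf D$, so

$$d(u_N,\operatorname{Fix}T)\le d(\mathbf u,\mathbf C\cap\mathbf D)\le2\sqrt N/\lambda=8N^{3/2}\|M\mathbf u\|/\sigma .$$

The outer inequality is trivial for $\mathbf u\in\mathbf C\cap\mathbf D$. Now (6.1), for the constant cycle nearest to $u_0$, gives

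$$d^2(u_0,\operatorname{Fix}T)\ge\Big(1+\frac{\sigma^2}{64N^4}\Big)d^2(Tu_0,\operatorname{Fix}T).$$

*Case 2:* Some point of $(\sigma/4)B_{\mathbf X}$ lies outside $\mathbf K$.

Move this point a further $\sigma/4$ away from its projection onto $\mathbf K$. We get $\mathbf z$ with $\|\mathbf z\|\le\sigma/2$ such that $\mathbf C':=\mathbf C+\mathbf z$ has distance at least $\sigma/4$ from $\mathbf D$. Let $\mathbf x$ be a cycle of $\mathbf C'$ and $\mathbf v:=M\mathbf x$. By (6.2), $d(\mathbf x,\mathbf D)\le N\|\mathbf v\|$. Hence, for some $k$,

$$\|v_k\|\ge\beta:=\sigma/(4N^{3/2}).$$

Let $\theta:=\epsilon\sigma$, where $\epsilon\in(0,1]$ will be chosen small depending only on $N$. The constants in $O(\cdot)$ below depend only on $N$, and not on $\epsilon$. By Stegall's principle, there is $\mathbf p$ with $\|\mathbf p\|\le\theta^2$ such that

$$\mathbf u\mapsto\langle\mathbf v,\mathbf u-\mathbf x\rangle+\|M(\mathbf u-\mathbf x)\|^2-\theta^2\|\mathbf u\|^2+\langle\mathbf p,\mathbf u\rangle$$

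attains its minimum over $\mathbf C'$ at a point $\mathbf y$. Comparing with $\mathbf u=\mathbf x$ and using (1.2), we find $\|M(\mathbf y-\mathbf x)\|=O(\theta)$. Put

$$\mathbf f:=\mathbf v+2M^*M(\mathbf y-\mathbf x)-2\theta^2\mathbf y+\mathbf p .$$

Minimality means that

$$\langle\mathbf f,\mathbf h\rangle+\|M\mathbf h\|^2\ge\theta^2\|\mathbf h\|^2\qquad(\mathbf h\in\mathbf C'-\mathbf y). \tag{6.3}$$

Varying one entry and scaling it to zero shows that $\langle f_i,C_i'-y_i\rangle\ge0$ for each $i$.

We have $\|\mathbf f-\mathbf v\|=O(\theta)$ and $g:=\sum_if_i=O(\theta^2)$. For small $\epsilon$, therefore, $\|f_k\|\ge\beta/2$ and $\|g\|\le\beta/4$. Define $v_k':=f_k-g$ and $v_i':=f_i$ for $i\ne k$, so that $\sum_iv_i'=0$. Let $U_k$ be the plane rotation that takes the direction of $f_k$ to that of $v_k'$, and let all other $U_i$ be $\mathrm{Id}$. Then $v_k'=\lambda U_kf_k$ with $\lambda\ge1/2$. Moreover, for small $\epsilon$,

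$$\|U_k-\mathrm{Id}\|\le2\|g\|/\|f_k\|=O(\epsilon\theta)\le\theta/4 .$$

For $\mathbf h\in\mathbf C'-\mathbf y$ and $\mathbf h':=\mathbf U\mathbf h$, it follows that

$$\langle v_i',h_i'\rangle\ge\tfrac12\langle f_i,h_i\rangle\ge0,\qquad\|M\mathbf h\|^2\le2\|M\mathbf h'\|^2+\tfrac12\theta^2\|\mathbf h\|^2 .$$

So (6.3) yields

$$\langle\mathbf v',\mathbf h'\rangle+\|M\mathbf h'\|^2\ge\tfrac14\theta^2\|\mathbf h'\|^2. \tag{6.4}$$

By (6.2), there is $\mathbf x'=\mathbf y+O(\theta)$ with $M\mathbf x'=\mathbf v'$. Consider the family

$$\mathbf C'':=\mathbf x'+\mathbf U(\mathbf C'-\mathbf y)=\mathbf U\mathbf C+(\mathbf U\mathbf z+\mathbf x'-\mathbf U\mathbf y).$$

For small $\epsilon$, the translation has norm at most $\sigma/2+O(\theta)\le\sigma$. By (1.2), $\mathbf x'$ is a cycle of $\mathbf C''$. For the operator $T$ of this family, (6.1) and (6.4) give

$$\|u-x_N'\|^2\ge\Big(1+\frac{\epsilon^2\sigma^2}{4N}\Big)\|Tu-x_N'\|^2\qquad(u\in X).$$

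Thus $\operatorname{Fix}T=\{x_N'\}$, and the theorem follows. □

REMARK 6.2. The order $\sigma^2$ cannot be improved. For small $\sigma$, take two diameters of the unit disc in $\mathbb R^2$ at angle $4\sigma$. After any motions of size $\sigma$ the segments are still not parallel, so $T$ has a single fixed point. Their angle and their Hausdorff distance are $O(\sigma)$, so $\|Tu-u\|=O(\sigma^2)$ on the middle half of the second segment. Some such $u$ has distance at least $1/2$ from the fixed point.

## 7. Two Limiting Examples

The first example shows that, in Corollary 4.4, rotations cannot be replaced by translations and "residual" cannot be replaced by "open and dense". Disjoint versions of Hundal's example are known [19]; what we need is persistence under perturbation. The idea of transferring nonconvergence to a proximal sequence by following a trajectory goes back to Güler [14].

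EXAMPLE 7.1. *In a separable Hilbert space there are a closed convex set $A$ and a closed affine hyperplane $B$, disjoint from $A$, such that some von Neumann sequence converges weakly but not in norm*

(i) *for $(A,B+z)$, whenever $\|z\|<1$;*

(ii) *for $(A,UB)$, whenever $U$ belongs to a certain set that is dense in a neighborhood of $\mathrm{Id}$.*

*Proof.* By Hundal's theorem [16] (see also [6]), there are a closed hyperplane $H\ni0$ and a closed convex cone $K$ in $\ell_2$, and a point $x_0\in H$ with $\|x_0\|\le1$, such that the sequence $x_{n+1}:=P_HP_Kx_n$ does not converge in norm. On $H$, define

$$\varphi:=\tfrac12d^2(\cdot,K\cap B_{\ell_2}).$$

This function is convex, and its gradient is firmly nonexpansive. We have $x_{n+1}=x_n-\nabla\varphi(x_n)$ and

$$\|x_{n+1}-x_n\|^2\le2(\varphi(x_n)-\varphi(x_{n+1})).$$

Also, $\varphi(x_n)\to0$ by (1.3).

*Claim:* For each $\Lambda>0$ there is $m$ such that no sequence with

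$$y_0=x_m,\qquad y_n-y_{n+1}=\lambda_n\nabla\varphi(y_{n+1}),\qquad0<\lambda_n\le\Lambda,\qquad\sum_n\lambda_n=\infty$$

converges in norm.

Let $x(\cdot)$ and $y(\cdot)$ be the piecewise linear curves with $x(n)=x_{m+n}$ and $y(\lambda_0+\dots+\lambda_{n-1})=y_n$. At almost every time, $\dot x=-\nabla\varphi(p)$ and $\dot y=-\nabla\varphi(q)$, where $p$, $q$ are endpoints of the current segments. With $g:=\nabla\varphi(p)-\nabla\varphi(q)$, firm nonexpansiveness gives

$$\frac d{dt}\|x-y\|^2\le-2\|g\|^2+2\|g\|(\|x-p\|+\|y-q\|)\le\|x-p\|^2+\|y-q\|^2 .$$

By convexity, $\|y_n-y_{n+1}\|^2\le\lambda_n(\varphi(y_n)-\varphi(y_{n+1}))$. Integration now yields

$$\|x(t)-y(t)\|^2\le(2+\Lambda^2)\varphi(x_m)\qquad(t\ge0).$$

Since $(x_n)$ is not Cauchy and $\varphi(x_m)\to0$, the claim follows.

Let $Y$ be the Hilbert sum of countably many copies of $H$. For $\xi=(\xi_k)_{k\ge1}\in Y$, put

$$\Phi(\xi):=\sum_k4^{-k}\varphi(2^k\xi_k).$$

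This is half the squared distance from $\xi$ to $\prod_k(K\cap2^{-k}B_{\ell_2})$, a closed convex set that contains $0$ and lies in the unit ball. Hence $\Phi$ is convex and differentiable, $\|\nabla\Phi(\xi)\|\le\|\xi\|$, and $\Phi(\xi)\ge\frac12\max\{\|\xi\|-1,0\}^2$. In $X:=Y\oplus\mathbb R$, let $A$ be the epigraph of $\Phi$, and let

$$B_{w,\gamma}:=\{(\xi,\langle w,\xi\rangle-\gamma):\xi\in Y\},\qquad B:=B_{0,1}.$$

Suppose that

$$\gamma>\|w\|+\tfrac12\|w\|^2\quad\text{and}\quad w_k=0\ \text{ for some }k. \tag{7.1}$$

Then $\Phi-\langle w,\cdot\rangle+\gamma$ is coercive and has a positive minimum. So the distance between $A$ and $B_{w,\gamma}$ is positive and attained, and all von Neumann sequences converge weakly.

Take $m$ from the claim with $\Lambda:=1+\gamma$. Start at $b_0:=(\xi,-\gamma)\in B_{w,\gamma}$, where the only nonzero block of $\xi$ is $\xi_k=2^{-k}x_m$. Writing $a_{n+1}=P_Ab_n=(\xi^{n+1},\Phi(\xi^{n+1}))$, we have

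$$b_n-a_{n+1}=\lambda_n(\nabla\Phi(\xi^{n+1}),-1),\qquad 0<\lambda_n\le d(b_n,A)\le d(b_0,A)\le\Lambda .$$

The $\lambda_n$ are bounded away from zero, because the gradients are bounded and the distance between the sets is positive. Projection onto $B_{w,\gamma}$ does not change the $k$th block. Therefore $y_0:=x_m$ and $y_n:=2^k\xi_k^n$ $(n\ge1)$ satisfy the hypotheses of the claim, and $(a_n)$ does not converge in norm.

If $\|z\|<1$, then $B+z=B_{0,\gamma}$ with $\gamma>0$, which proves (i). If $U$ is near $\mathrm{Id}$, then $UB=B_{w,\gamma}$ with $(w,\gamma)$ near $(0,1)$. In that case (7.1) holds as soon as the normal vector $U(0,1)$ has a zero block. Its blocks tend to zero, so an arbitrarily small change of $U$ achieves this. This proves (ii). □

EXAMPLE 7.2. *Theorem 3.3 fails without separability.*

*Proof.* Let $X:=\ell_2(\Gamma)$ with $\Gamma$ uncountable, and let $A:=\{x:\sum_\gamma|x_\gamma|\le1\}$. Let $B$ be a closed subspace whose orthogonal complement is separable and infinite-dimensional. Fix any rotation $U$.

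The space $(UB)^\perp$ is supported on countably many coordinates. So $A\cap UB$ contains infinitely many coordinate unit vectors, and $(A,UB)$ is not jointly compact.

Being infinite-dimensional, $(UB)^\perp$ contains unit vectors with almost disjoint supports. Normalized sums of these give unit vectors $f\in(UB)^\perp$ with $\sup_\gamma|f_\gamma|$ arbitrarily small. For such $f$ we have $\sup\langle f,A-UB\rangle=\sup_\gamma|f_\gamma|$. Hence $(A,UB)$ is not transversal. □

We do not know whether Corollary 4.4 itself remains true in nonseparable spaces.
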